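# Federated Langevin Dynamics with Private Noise: Continuous-time guarantees in subpolynomially many rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bayesian inference in federated learning when the server is not trusted. In Federated Averaging Langevin Dynamics (FALD), the Gaussian noise drawn privately by each client protects its records. In the continuous-time limit, a run of length $T$ has a privacy loss proportional to $T$ and contracts the Wasserstein distance to the posterior by $e^{-mT}$, where $m$ is the strong convexity constant. This limit needs infinitely many communications, and known bounds need $\mathrm{poly}(1/\epsilon)$ rounds to approach it within $\epsilon$. We prove that $\epsilon^{-o(1)}$ rounds suffice, with the same privacy loss and the same contraction exponent. The clients perform ordinary FALD steps. Only the server's rule changes, and it is linear and independent of the dimension. We assume no bound on heterogeneity and no smoothness beyond a Lipschitz gradient. We also treat non-convex potentials under a log-Sobolev inequality.

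## 1 Introduction

In Bayesian federated learning, $b$ clients sample a posterior $\pi\propto\prod_{i=1}^b e^{-U^i}$ without pooling their data. The sample should be accurate, the number of communications small, and the messages uninformative about individual records.

The analysis of FALD (Deng et al., 2021) by Plassier et al. (2023) suggests that these goals conflict. In that work, a fraction $\tau$ of the variance of the Langevin noise is common to all clients. The best communication bound, $\tilde O(1/\epsilon)$, is obtained for $\tau=1$, where no injected noise is private. For $\tau=0$ the noise provides differential privacy, but the bound becomes $\tilde O(1/\epsilon^2)$.

With unlimited communication there is no conflict. As the step size vanishes, FALD with $\tau=0$ becomes the exact Langevin diffusion, and its privacy loss stays proportional to the simulated time. We ask how many rounds are needed to obtain both guarantees of this limit.

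**Contributions.**

- We construct a corrected server rule, C-FALD. At the privacy level of the diffusion run for time $T$, it contracts the initial error by $2e^{-mT}$, and its bias decays faster than every power of the number of rounds (Theorem 1).
- Under a log-Sobolev inequality with condition number $\kappa$, we reach total variation $\epsilon$ in $\kappa(\kappa d/\epsilon)^{o(1)}$ rounds, at the price of one more logarithm in the privacy loss (Theorem 2).
- In the high-privacy regime, no protocol with an untrusted server improves these privacy losses by more than logarithmic factors (Proposition 3).

**Related works.** Wang et al. (2015) observed that posterior sampling and Langevin noise give privacy; see also Ganesh and Talwar (2020) and Gopi et al. (2022). Federated versions are studied by Deng et al. (2021) and Liu and Simeone (2021). Liang et al. (2026) reduce the rounds of federated sampling to $O((d/\epsilon^2)^{1/3})$. Chen et al. (2026) obtain high accuracy from noisy gradients at a cost polynomial in $d$. To our knowledge, all earlier bounds for private sampling from general smooth posteriors use polynomially many rounds.

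For *exact* gradients, OpenAI (2026) proved that $d^{o(1)}$ queries suffice for well-conditioned targets, and Guo et al. (2026) extended this to log-Sobolev targets. Exact gradients give no differential privacy, but our proof builds on four ideas of OpenAI (2026): cumulant bounds for all splits of a tensor, high-order integration of the probability flow, a stationary centering flow, and recursive evaluation of scores at noisy points. Lemma 4 is theirs, and Lemmas 5–7 and 9 adapt their tools, with complete proofs.

Run with noisy gradients, such a recursion only gives us a subpolynomial privacy loss, where the diffusion has a logarithmic one. Two new steps remove this overhead. An extrapolation leaves one gradient with coefficient one and makes all other coefficients small. We then let the centering flow act on the velocity of a kinetic chain, so that the score which is expensive to reveal cancels.

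**Notation and Convention.** We write $|\cdot|$ for the Euclidean norm of a vector or tensor, $\|\cdot\|_2$ for the $L^2$ norm, and $\mathbf W_2$ for the Wasserstein distance of order 2. The standard Gaussian law on $\mathbb R^d$ is $\mathbf N$. Unless defined otherwise, $Z,Z',\dots$ are fresh draws from $\mathbf N$. The law of an output is taken over all the noise, including that of the clients.

## 2 Algorithm derivation

The target is $\pi\propto e^{-U}$ on $\mathbb R^d$, where $U=\sum_{i=1}^bU^i$ and client $i$ holds $U^i$. Set $\bar U=U/b$ and $\kappa=L/m$, with $m,L$ the public constants below.

**A1.** *$\bar U$ is $m$-strongly convex and $\nabla\bar U$ is $L$-Lipschitz.*

**A2.** *Replacing one record of client $i$ changes $\nabla U^i(x)$ by at most $\Lambda$, for every $x$.*

**One-step protocols.** Fix deterministic step sizes $\gamma_1,\dots,\gamma_K$, and call $\sum_k\gamma_k$ the *total time*. The server draws a starting point from a law $\mu_0$. Round $k$ has two parts.

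(1) **Local iteration.** The server broadcasts $X_k$, and client $i$ returns
$$\tilde X^i_k=X_k-\gamma_k\nabla U^i(X_k)+\sqrt{2\gamma_k}\,Z^i_k,\tag{1}$$
where $Z_k^i$ is known to that client only.

(2) **Server update.** The server computes its next point from the past messages and its own randomness.

We denote by $\mu_K$ the law of the final output. Plain averaging gives FALD with full gradients, $\tau=0$ and communication at every step.

A protocol is *$\rho$-zCDP* if, for data sets differing in one record, the Rényi divergence of order $q$ between the laws of the transcripts is at most $q\rho$ for all $q>1$. Under A2, message (1) is a Gaussian mechanism with sensitivity $\gamma_k\Lambda$ and variance $2\gamma_k$. By adaptive composition (Bun and Steinke, 2016), a one-step protocol of total time at most $T$ is $\rho$-zCDP with
$$\rho=\Lambda^2T/4.\tag{2}$$
This holds even if the server and the other clients deviate from the protocol.

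The benchmark is the diffusion $\mathrm d\mathsf X_t=-\nabla\bar U(\mathsf X_t)\,\mathrm dt+\sqrt{2/b}\,\mathrm d\mathsf W_t$. It is the limit of FALD at fixed total time, and under A1
$$\mathbf W_2(\mathrm{Law}(\mathsf X_T),\pi)\le e^{-mT}\,\mathbf W_2(\mu_0,\pi).\tag{3}$$

**Corrected FALD (C-FALD).** The server maintains a position and a velocity. Each transition uses one main round, whose private noise supplies almost all the thermal noise of the velocity. It also uses auxiliary rounds that correct the bias and have negligible total time. The transition is given in (18) and specified in Section 6.1.

**Theorem 1.** *Assume A1. For every $\alpha>0$ there is $C_\alpha$, depending only on $\alpha$, with the following property. For all $T\ge1/m$ and $\epsilon\in(0,e^{-mT}]$, there is a one-step protocol with total time at most $T$ and*
$$K\le C_\alpha\,\kappa^3(\kappa/\epsilon)^\alpha$$
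*rounds such that, for every $\mu_0$ with a finite second moment,*
$$\mathbf W_2(\mu_K,\pi)\le 2e^{-mT}\,\mathbf W_2(\mu_0,\pi)+\epsilon\sqrt{d/(bm)}.\tag{4}$$
*The server only forms linear combinations of its starting point, the averaged messages and Gaussian vectors. The coefficients are scalars that depend only on $(\alpha,T,\epsilon,m,L,b)$. Under A2, the protocol is $(\Lambda^2T/4)$-zCDP.*

**Non-convex potentials.** The next assumption is weaker than A1.

**A3.** *$\nabla\bar U$ is $L$-Lipschitz, $m\le L$, and $\mathrm{Ent}_\pi(g^2)\le\frac2{bm}\int|\nabla g|^2\,\mathrm d\pi$ for all smooth $g$.*

**Theorem 2.** *Assume A3 and $\mathrm{KL}(\mu_0\|\pi)\le\mathsf I$. Let $\epsilon\in(0,1)$ and $\mathsf D=d+\kappa+\mathsf I+1/\epsilon$. For every $\alpha>0$, a one-step protocol achieves $\mathrm{TV}(\mu_K,\pi)\le\epsilon$ with $K\le C_\alpha\kappa\mathsf D^\alpha$ rounds and total time at most $C_0m^{-1}\log^2\mathsf D$. The constant $C_0$ is universal and does not depend on $\alpha$.*

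**Lower bounding the privacy loss.** Consider now arbitrary protocols with finitely many rounds. The clients have independent private randomness, and the server sees every message. Messages and local computations are otherwise unrestricted.

**Proposition 3.** *Let $\Lambda^2\le m$ and $N\ge47\sqrt m/\Lambda$. Consider the potentials $U^i(x)=m|x|^2/2-x_1\sum_{j=1}^Nz^i_j$ with records $z^i_j\in[0,\Lambda]$. If a $\rho$-zCDP protocol samples within total variation $1/10$ on all such data sets, then $\rho\ge10^{-5}\Lambda^2/m$.*

**Complexity and Communication costs.** Suppose that $\mathbf W_2(\mu_0,\pi)\le\sqrt{d/(bm)}$. Theorem 1 gives error $3\epsilon\sqrt{d/(bm)}$ with $\rho=\Lambda^2\log(1/\epsilon)/(4m)$. Each round costs one vector and one gradient per client. For fixed $\kappa$, communication and local computation are therefore both $\epsilon^{-o(1)}$.

For one-step protocols this cannot be made polylogarithmic. When $U^i=U/b$, a round can be simulated by one exact gradient query. Zhou and Suzuki (2026) show that total variation $1/10$ requires $\exp(\Omega(\log^{1/3}d))$ such queries when $\kappa=2$. They also show that $\Omega(\kappa)$ queries are needed under a log-Sobolev inequality when $d\gtrsim\log^2\kappa$. The rounds in Theorem 2 are thus optimal in this class up to $\mathsf D^{o(1)}$.

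## 3 Proofs outline

Rescale $U$ to a potential $V$ with a very small smoothness constant. Let $F_u$ be minus the score of $e^{-V}$ convolved with a Gaussian of variance $u$. A small parameter $\omega$ and a large integer $p$ govern the construction. Errors are of order $\omega^p$, and costs are powers of $1/\omega$ whose exponents do not depend on $p$.

**Trading a score for one gradient.** The fields $F_u$ are smooth along measure-preserving flows, so such flows can be integrated to high order. From a point $y$ and a Gaussian $G$, Lemma 8 uses them to produce a point $Y$ and a correction $R$ such that
$$G-h\big(\nabla V(Y)-F_u(y)+R\big)\quad\text{is almost exactly standard Gaussian.}\tag{5}$$
Here $R$ is a combination of scores with small coefficients.

**Estimating scores from noisy gradients.** By (5), $\nabla V(Y)+R-G/h$ equals $F_u(y)$ plus Gaussian noise. The scores used to compute it have little influence on it, so cruder estimates of them suffice. This gives a recursive estimator of $F_u$ with time $\omega^{-9}$ (Proposition 10).

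**Removing the overhead.** In a kinetic chain, we apply (5) with $G$ equal to the velocity. A Hamiltonian step of length $h$ then subtracts $hF_u(y)$, which cancels the score in (5). The force that remains is one raw gradient, which we query for time about $\omega^{-10}$. The estimated scores only have small coefficients, and their time is negligible in comparison.

**Gathering all the bounds.** The chain is almost invariant, and it contracts pathwise at the rate of (3) per unit of total time.

## 4 Conclusion

Private noise does not force polynomially many rounds. The privacy and accuracy guarantees of the Langevin diffusion can be reached in subpolynomially many rounds without changing the clients' update. This is a complexity result: the constants $C_\alpha$ are very large, and we use full local gradients and real arithmetic. We do not know whether the exact time of Theorem 1 can be combined with the linear dependence on $\kappa$ of Theorem 2.

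# Supplementary Materials

## 5 General scheme and technical results

**Problem statement.** Fix an integer $p\ge100$ and set $J=2p^4$. Constants $C$ depend only on $p$, and constants $C_k$ only on $k$. We take $\eta\in(0,\eta_p]$, where $\eta_p$ is small enough in terms of $p$, and set $\omega=\eta^{p^3}$.

Let $V$ be strongly convex with a $\delta$-Lipschitz gradient, where $\delta\le\omega^7$. A *query of duration $t$* at $x$ returns $\nabla V(x)+\sqrt{2/t}\,Z$. For $u\in[0,1]$, define
$$e^{-V_u}=e^{-V}*\mathbf N(0,uI),\qquad F_u=\nabla V_u,\qquad \pi_u\propto e^{-V_u},\qquad w=\sqrt d+|\nabla V|.$$
For $u'<u$, let $Q_{u,u'}(y)$ be the law with density proportional to $\exp\big(-V_{u'}(x)-\frac{|x-y|^2}{2(u-u')}\big)$. These are the backward kernels of the heat flow. They compose, and $\pi_uQ_{u,u'}=\pi_{u'}$.

Each $V_u$ is strongly convex, so $X\sim Q_{u,u'}(y)$ has Poincaré constant at most $u$. Integration by parts gives $F_u(y)=\mathbb EF_{u'}(X)=(y-\mathbb EX)/(u-u')$. Hence $\|X-y\|_2\le u|F_u(y)|+\sqrt{ud}$. For $u'=0$ we also have $\nabla F_u(y)=u^{-1}\mathrm{Cov}(\nabla V(X),X)$. It follows that $F_u$ is $\delta$-Lipschitz and
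$$|F_u-F_0|\le2\delta\sqrt u\,w,\qquad|F_u|\le2w,\qquad\|w(X)\|_2\le2w(y).\tag{6}$$

### 5.1 General supporting lemmas

Splitting the indices of a tensor $A$ into two nonempty groups turns it into a matrix. Let $|A|_*$ be the largest operator norm over all such splits. We write $A\cdot B$ for a contraction of one or more indices of $A$ with indices of $B$, in which $A$ keeps a free index. Then, for tensors over $\mathbb R^d$,
$$|A|\le\sqrt d\,|A|_*,\qquad|A\cdot B|\le|A|_*|B|,\qquad|A\cdot B|_*\le|A|_*|B|_*,\tag{7}$$
where the last bound requires that $B$ also keep a free index.

The first two bounds are immediate. For the last, split the free indices into inputs and outputs. Up to exchanging the two factors, $A$ has an input and $B$ has an output. The matrix is then a composition of the form $(\mathrm{id}\otimes B)(A\otimes\mathrm{id})$.

**Lemma 4** (OpenAI, 2026). *For $u\in[1/2,1]$ and $k\ge2$, we have $|\nabla^kV_u|_*\le C_k\delta$ everywhere.*

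*Proof.* Let $X\sim Q_{u,0}(y)$ and $\mathsf Y=(X,\nabla V(X)/\delta)$, which has Poincaré constant at most 2. The point $y$ acts on the law of $X$ by exponential tilting. Therefore $\nabla^kV_u(y)$ is $\delta u^{1-k}$ times a block of the $k$-th cumulant of $\mathsf Y$.

Let $\psi$ be the log-Laplace transform of $\mathsf Y$. Put $e_\lambda=e^{\langle\lambda,\mathsf Y\rangle-\psi(\lambda)}$ and $P_j=\nabla_\lambda^je_\lambda|_{\lambda=0}$. For symmetric $A$ and $j\ge1$, the polynomial $\langle A,P_j\rangle$ is centered, and its gradient is $j$ times $A$ applied to $P_{j-1}$. Iterating the Poincaré inequality gives $\mathbb E\langle A,P_j\rangle^2\le2^j(j!)^2|A|^2$. So $\mathbb E[P_i\otimes P_j]$, split between its two factors, has operator norm at most $C_{i+j}$.

Now differentiate the identity
$$\psi(\lambda+\lambda')-\psi(\lambda)-\psi(\lambda')=\log\mathbb E[e_\lambda e_{\lambda'}]$$
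at zero, $i\ge1$ times in $\lambda$ and $k-i\ge1$ times in $\lambda'$. This writes any split of the cumulant as a finite linear combination of tensor products of the preceding matrices. ∎

Call $\nu\propto e^{-W}$ *regular* if $W$ is strongly convex and $|\nabla^kW|_*\le C_k$ for all $k\ge2$. For a tensor field $B$ with a marked index $a$, set
$$\nabla^*B=\sum_a(-\partial_a+\partial_aW)B_a,\qquad\|B\|_{(j)}=\max_{i\le j}\|\nabla^iB\|_{L^2(\nu)}.$$
All fields below are smooth with derivatives of polynomial growth, which justifies integration by parts.

**Lemma 5.** *Let $\nu$ be regular.*

*(a) We have $\|A\cdot B\|_{(j)}\le C_j\max_{i\le j}\sup|\nabla^iA|_*\,\|B\|_{(j)}$ and $\|\nabla^*B\|_{(j)}\le C_j\|B\|_{(j+1)}$.*

*(b) Let $\mathsf K$ be a matrix field, marked on its first index, with $|\nabla^k\mathsf K|_*\le C_k\lambda$ for all $k\ge0$. The flow*
$$\dot X=\mathsf K(X)G,\qquad\dot G=-\nabla^*\mathsf K(X)$$
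*preserves $\nu\otimes\mathbf N$. At stationarity, $\|\partial_t^j\phi(X_t,G_t)\|_2\le C_j\lambda^j\|\nabla\phi\|_{(2j-1)}$ for $j\ge1$.*

*Proof.* (a) The first bound follows from the Leibniz rule and (7). For a vector field $B$, integration by parts gives
$$\mathbb E(\nabla^*B)^2=\mathbb E\big[\mathrm{tr}((\nabla B)^2)+\langle B,\nabla^2W\,B\rangle\big].$$
Summing over the other indices proves the second bound for $j=0$. The identity $\nabla\nabla^*B=\nabla^*\nabla B+\nabla^2W\cdot B$ gives it for all $j$ by induction.

(b) The vector field is smooth with linear growth. Its generator is
$$\mathcal B\phi=\nabla_G^*(\mathsf K^\top\nabla_X\phi)-\nabla_X^*(\mathsf K\nabla_G\phi),$$
because the second derivatives cancel. Thus $\mathcal B\phi$ has mean zero, which gives invariance. Part (a), applied to $\nu\otimes\mathbf N$, gives $\|\mathcal B\phi\|_{(i)}\le C_i\lambda\|\nabla\phi\|_{(i+1)}$. Iterate this bound. ∎

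The case $\mathsf K=I$ is the Hamiltonian flow of $W$.

Fix $y$. For $r\in[0,\eta]$, let $f_r(\xi)=F_{1-r^2}(y+r\xi)$ and $\nu_r(\mathrm d\xi)=e^{V_1(y)-V_{1-r^2}(y+r\xi)}\mathbf N(\mathrm d\xi)$. This is a regular probability measure, and its potential has gradient $\xi+rf_r$. The equation $\partial_uV_u=\frac12(\Delta V_u-|F_u|^2)$ gives $\partial_r\nu_r=\mathrm{div}(\nu_rf_r)$. Hence the flow
$$\partial_r\Phi_r=-f_r\circ\Phi_r,\qquad\Phi_0=\mathrm{id},$$
carries $\mathbf N$ to $\nu_r$ (Kim and Milman, 2012). In particular, $y+r\Phi_rZ\sim Q_{1,1-r^2}(y)$. Let $\mathsf J_r=(\nabla\Phi_r)^{-1}$.

**Lemma 6.** *The fields $\nabla\Phi_r-I$, $\nabla(\Phi_r^{-1})-I$ and $\mathsf J_r-I$ have $k$-th derivatives bounded by $C_k\delta r$ in $|\cdot|_*$, for all $k\ge0$. Moreover, $\|\partial_r^j[f_r(\Phi_rZ)]\|_2\le C_j\delta\sqrt d$ for $j\ge1$.*

*Proof.* Differentiate the flow equation, or its time reversal, in the initial point. The chain rule, (7), Lemma 4 and Grönwall's inequality give the bounds on $\Phi_r$ and $\Phi_r^{-1}$ by induction on $k$. The identity $\mathsf J_r=\nabla(\Phi_r^{-1})\circ\Phi_r$ then gives the bound on $\mathsf J_r$.

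For the second claim, let $\mathcal T$ be the class of fields in $(u,x)$ generated by the $\nabla^kV_u$, $k\ge2$. The allowed operations are linear combinations, permutations of indices, and contractions in which both factors keep a free index. Each member of $\mathcal T$ is $O(\delta)$ in $|\cdot|_*$. The class is closed under the spatial gradient, which we denote by $A\mapsto A'$.

It is also closed under $\mathcal H=\partial_u-\frac12\Delta+F_u\cdot\nabla$. Indeed $\mathcal HF_u=0$, and differentiating this equation shows that $\mathcal H\nabla^kV_u\in\mathcal T$. For products, $\mathcal H(A\cdot B)=\mathcal HA\cdot B+A\cdot\mathcal HB-A'\cdot B'$, where the two new indices are contracted together.

Evaluate these fields at $(1-r^2,y+r\xi)$, and let $\nabla,\nabla^*$ refer to $\xi$ and $\nu_r$. Let $\mathrm D=\partial_r-f_r\cdot\nabla$ be the derivative along the flow, and let $H=F_u'$. The chain rule gives
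$$\mathrm DA=\nabla^*A'-2r\mathcal HA,\qquad\mathrm Df=\nabla^*H,\qquad\mathrm D(\xi+rf)=r\nabla^*H.\tag{8}$$
Consequently, for $A\in\mathcal T$ and any field $B$,
$$\mathrm D\nabla B=\nabla\mathrm DB+rH\cdot\nabla B,\qquad\mathrm D\nabla^*B=\nabla^*(\mathrm DB+rH\cdot B),$$
$$\mathrm D(A\cdot B)=A\cdot\mathrm DB-2r\,\mathcal HA\cdot B+\nabla^*(A'\cdot B)+A'\cdot\nabla B.$$

Let $\mathcal W$ be the class generated from $\mathcal T$ by $\nabla$, $\nabla^*$, the maps $B\mapsto A\cdot B$ with $A\in\mathcal T$, and linear combinations with coefficients polynomial in $r$. The displayed rules show that $\mathcal W$ is closed under $\mathrm D$. By (7) and Lemma 5(a), each of its members has $L^2(\nu_r)$ norm $O(\delta\sqrt d)$. Since $\mathrm Df\in\mathcal W$, the claim follows. ∎

We will use the following consequence of Taylor's formula. Let $\phi_t$ be a random curve on an interval of length at most $2\ell$, with $\ell^{J+1}\|\partial_t^{J+1}\phi_t\|_2\le e$. Interpolate it at $J+1$ nodes of spacing $\ell/J$. Then the $L^2$ error is at most $Ce$, and the error on the first derivative is at most $Ce/\ell$. The Lagrange polynomials are bounded by $C$ and their derivatives by $C/\ell$.

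### 5.2 Trading a score for one gradient

A *program* has inputs $y,G$ and a finite list of instructions. Each instruction forms an *argument* $z$, which is a linear combination of the inputs and earlier results with deterministic scalar coefficients. There are two kinds of instruction:

- a *gate* of scale $u$, with result $F_u(z)$;
- a *release* of width $\sigma$, with result $z+\sigma Z$.

A *gate sum* is a linear combination of gate results. Its *weight* is the sum of the absolute values of its coefficients.

Substituting every release by its definition gives the *expanded form* of an argument. A program is *tame* if every gate argument has expanded form
$$y+\beta G+\zeta+S.\tag{9}$$
Here $|\beta|\le1$, the term $\zeta$ is a combination of the Gaussians of the releases with $\|\zeta\|_2\le2\sqrt d$, and $S$ is a gate sum of weight at most $a:=\eta^{-4}\omega^{-5}$. Note that $\delta a\le\eta\omega$.

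**Lemma 7.** *Let $u\in(0,1]$, $u'=(1-\eta^2)u$, $1\le\Theta\le\omega^{-5}$ and $0<h\le\Theta$. There is a program consisting of the release $\tilde Y=y+\eta\sqrt u\,Z$ and at most $C$ gates of scales in $[u',u]$, with the following properties.*

*The gate arguments have the form $y+\beta_1(\tilde Y-y)+\beta_2\eta\sqrt u\,G+S$, where $|\beta_1|,|\beta_2|\le1$ and $S$ is a gate sum of weight at most $C\Theta\sqrt u$. One of them, $Y'$, has $\beta_1=1$ and $\beta_2=0$. For a gate sum $R$ of weight at most $Ch/\Theta$, put*
$$G'=G-h\big(F_{u'}(Y')-F_u(y)+R\big).$$
*If $y$ is fixed and $G\sim\mathbf N$, the law of $(Y',G')$ is within $\mathbf W_2$ distance $\omega^{p+1}w(y)$ of $Q_{u,u'}(y)\otimes\mathbf N$.*

*Proof.* In Steps 1–3 we take $u=1$, and about $\Theta$ we use only that $\Theta\ge\max(1,h)$ and $\delta\Theta\le\eta$. Let $r_j=j\eta/J$ for $0\le j\le J$.

In Steps 1–2, $(Z,G)$ is any pair with law $\mathbf N\otimes\mathbf N$. The sign $\approx$ denotes equality up to an $L^2$ error of at most $C\eta^{J-2}\delta\sqrt d$. The symbol $[c]$ denotes a linear combination, of weight at most $Cc$, of values of the $f_{r_j}$ at the points being constructed.

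*Step 1: a centering field.* For a polynomial $\xi$ of degree at most $J$, put $\Sigma=\xi-r\xi'$. Then $\xi'(0)-\xi'(\eta)=\int_0^\eta\Sigma'(r)\,\mathrm dr/r$. By interpolation and scaling, there are numbers $|c_j|\le C/\eta$ such that
$$\xi'(0)-\xi'(\eta)=\sum_jc_j\big(\Sigma(r_j)-\xi(0)\big)$$
for all these polynomials. Set $\mathsf K=\sum_jc_j(\mathsf J_{r_j}-I)$. By Lemma 6, $|\nabla^k\mathsf K|_*\le CC_k\delta$.

For a test function $\phi$ we have $\mathsf J_r^\top\nabla(\phi\circ\Phi_r)=(\nabla\phi)\circ\Phi_r$. Integration by parts under $\nu_r$ therefore shows that, with respect to $\mathbf N$,
$$\nabla^*\mathsf J_r=\Phi_r+rf_r\circ\Phi_r=\Phi_r-r\partial_r\Phi_r.$$
Apply the polynomial identity to the Taylor polynomial of $r\mapsto\Phi_rZ$. Lemma 6 gives
$$\nabla^*\mathsf K(Z)\approx f_\eta(\Phi_\eta Z)-F_1(y).\tag{10}$$

*Step 2: evaluating the field.* Integrating the interpolant of $r\mapsto f_r(\Phi_rZ)$ at the nodes $r_j$ gives
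$$\Phi_rZ\approx Z+[r],\qquad0\le r\le\eta.\tag{11}$$
Let $\xi^j_t$ be the position along the Hamiltonian flow of $\nu_{r_j}$ started from $(\Phi_{r_j}Z,G)$. This flow is stationary, and
$$\xi_t^j=\cos t\;\Phi_{r_j}Z+\sin t\;G-r_j\int_0^t\sin(t-t')f_{r_j}(\xi^j_{t'})\,\mathrm dt'.$$
By Lemma 5(b), interpolation and (11), we get $\xi^j_{r_k}\approx\cos(r_k)Z+\sin(r_k)G+[\eta]$.

The vector $Z^{jk}=\Phi_{r_j}^{-1}(\xi^j_{r_k})$ has law $\mathbf N$. Subtracting two instances of (11) gives
$$\Phi_{r_l}Z^{jk}\approx\xi^j_{r_k}+[\eta],\qquad0\le l\le J.\tag{12}$$
Now $(\mathsf J_{r_j}(Z)-I)G$ is the derivative at $t=0$ of the curve $(\Phi_{r_j}^{-1}-\mathrm{id})(\xi_t^j)$. By Lemmas 5(b) and 6, the derivatives of this curve are $O(\delta\sqrt d)$ in $L^2$. Its values at the nodes are given by (12) with $l=0$, where the error is in fact at most $C\eta^{J+1}\delta\sqrt d$. Differentiate the interpolant and sum against the $c_j$. Together with (10), this gives
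$$\mathsf K(Z)G\approx[1/\eta],\qquad\nabla^*\mathsf K(Z)\approx[1].\tag{13}$$
All the values used so far have the form $f_{r_l}(\Phi_{r_l}Z^{jk})$.

*Step 3: extrapolating the flow.* Let $(Z_\theta,G_\theta)$ be the flow of Lemma 5(b) for $\mathsf K$ and $\nu=\mathbf N$, started from $(Z,G)$. By invariance, $(y+\eta\Phi_\eta Z_h,G_h)$ has exactly the desired law.

Take the nodes $\theta_i=h+i\Theta/J$, $0\le i\le J$, in $[0,2\Theta]$. For the fields $\phi=\mathsf K(Z)G$, $\nabla^*\mathsf K$ and $f_\eta\circ\Phi_\eta$, Lemmas 5(a) and 6 give $\|\nabla\phi\|_{(2J+1)}\le C\delta\sqrt d$. For the first, use $\mathsf KG=\nabla_G^*\mathsf K^\top$. Along the flow, these fields therefore differ from their interpolants by at most $C(\delta\Theta)^{J+1}\delta\sqrt d$.

Integrate the interpolants of the first two fields, and apply Step 2 to each pair $(Z_{\theta_i},G_{\theta_i})$. This produces at most $C$ points $z^\star=y+r_l\Phi_{r_l}Z^{ijk}$, which satisfy
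$$z^\star=y+r_l\big(\cos(r_k)Z+\sin(r_k)G\big)+[\Theta]+\text{error}.\tag{14}$$
They include the points $Y_i^\star=y+\eta\Phi_\eta Z_{\theta_i}$.

Next integrate (10) along the flow over $[0,h]$. With $\ell_i$ the Lagrange polynomials of the nodes $\theta_i$,
$$G_h=G-h\Big(F_{u'}(Y_0^\star)-F_1(y)+\sum_i\varpi_iF_{u'}(Y_i^\star)\Big)+\text{error},\tag{15}$$
where $\varpi_i=h^{-1}\int_0^h(\ell_i(\theta)-\ell_i(h))\,\mathrm d\theta$. Thus $|\varpi_i|\le Ch/\Theta$. Since $\delta\Theta\le1$, the errors in (14) and (15) are at most $C\eta^{J-2}\sqrt d$ in $L^2$.

*Step 4: the program.* For general $u$, apply Steps 1–3 to $V(\sqrt u\,\cdot)$ with parameters $(u\delta,h/\sqrt u,\Theta/\sqrt u)$. After undoing the scaling, the weight in (14) is at most $C\Theta\sqrt u$, equation (15) keeps its form, and the errors do not increase.

Write (14) as $z^\star=z^0+\mathbf aF(z^\star)+\text{error}$, where $z^0$ collects the linear terms. In the maximum of the $L^2$ norms, $z\mapsto z^0+\mathbf aF(z)$ is a contraction with factor $C\delta\Theta\le\eta$. Together with (6), this shows that $z^\star$ is within $C\Theta w(y)$ of $z^0$.

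The program performs $J$ iterations of this map from $z^0$, and uses the resulting points for $Y'$ and in (15). The total error is at most $C\Theta\eta^{J-2}w(y)\le\omega^{p+1}w(y)$, because $\eta^J=\omega^{2p}$. ∎

Set $u_*=\omega^{2p+2}$. For $u\in(u_*,1]$, let $u_l=(1-\eta^2)^lu$, and let $M$ be the first index with $u_M\le u_*$. The *descent program* chains the blocks of Lemma 7. It starts from $(Y_0,G_0)=(y,G)$, and block $l$ maps $(Y_l,G_l)$ to $(Y_{l+1},G_{l+1})$. Consecutive blocks share the gate $F_{u_l}(Y_l)$.

**Lemma 8.** *The descent program is tame and has at most $\eta^{-3}$ instructions. In each argument of block $l$, before expansion, the gate results have weight at most $\eta^{-3}\Theta\sqrt{u_l}$. The input $y$ appears directly only in block $0$. Moreover,*
$$G_M=G-h\big(F_{u_M}(Y_M)-F_u(y)+R\big),\tag{16}$$
*where $R$ has weight at most $\eta^{-3}h/\Theta$. If $G\sim\mathbf N$, the law of $(Y_M,G_M)$ is within $\eta\omega^pw(y)$ of $Q_{u,u_M}(y)\otimes\mathbf N$.*

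*Proof.* We have $M\le C\eta^{-2}\log(1/\eta)$. Identity (16) is a telescoping sum. For $l\ge1$, the point $Y_l$ is the release of block $l-1$ plus a gate sum of weight at most $C\Theta\sqrt{u_l}$. Also, $G_l-G$ is a gate sum of weight at most $CM\Theta$. These facts give the weights. Together with $\sum_l\eta^2u_l\le1$, they give (9).

For fixed $Z$, each block is the identity plus a $C\delta\Theta$-Lipschitz map. Any composition of blocks is therefore $2$-Lipschitz. By Lemma 7 and (6), block $l$ maps the exact law $Q_{u,u_l}(y)\otimes\mathbf N$ to within $2\omega^{p+1}w(y)$ of the next exact law. The total error is at most $4M\omega^{p+1}w(y)$. ∎

### 5.3 Executing programs with noisy gradients

A *token of level $s$* for a vector $z$ is a draw from $\mathbf N(z,s^2I)$. Adding noise raises its level. A token $\hat z$ can also be split into $n$ independent tokens of level $s\sqrt n$, namely $\hat z+s\sqrt n(Z_i-\bar Z)$, where $\bar Z$ is the average of $Z_1,\dots,Z_n$. This is Gaussian cloning (see Brennan et al., 2018).

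An *estimator of scale $u$ with parameters $(c,s,e)$* is a procedure made of queries and linear operations, with two properties:

- For fixed randomness, including the query noise, its output is a $2\delta$-Lipschitz function of its input.
- For every $z$, if its input is a token of level $c\sqrt u$ for $z$, its output law is within $\mathbf W_2$ distance $e\,w(z)$ of $\mathbf N(F_u(z),s^2I)$.

The *basic estimator* makes one query of duration $2/s^2$ at its input. It is $\delta$-Lipschitz. By (6), it has parameters $(c,s,\sqrt u)$ for every $c\le1$.

To *execute* a program, assign to each gate $j$ an estimator of the same scale, with parameters $(c_j,s_j,e_j)$. The server holds $G$ and the releases exactly. It holds a token for $y$, possibly of level zero, and treats the output of estimator $j$ as a token of level $s_j$. Each token is split into one copy per use.

An argument is formed from the exact values and unused copies, so it has a known nominal level. The execution is *admissible* if this level never exceeds $\sigma$ for a release of width $\sigma$, or $c_j\sqrt u$ for a gate $j$ of scale $u$. The server adds noise to reach that level exactly. It then records the result as the release, or passes it to the estimator.

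**Lemma 9.** *Consider an admissible execution of a tame program.*

*(a) Fix the randomness and change the inputs by $(\underline y,\underline G)$. Then the input of each estimator changes by $\underline y+\beta\underline G$, with $\beta$ as in (9), up to a vector of norm at most $\omega(|\underline y|+|\underline G|)$.*

*(b) Let $y$ be fixed and $G\sim\mathbf N$. Let $e$ be the largest $e_j$ among the gates that occur in the sums $S$ of (9). The execution and the program can be coupled so that each release differs by $\sum_ja_j\varepsilon_j$. Here the $a_j$ are the coefficients of the gates in its expanded form, and*
$$\|\varepsilon_j\|_2\le(2e_j+8\eta\omega e)\,w(y).$$

*Proof.* (a) A change in a token is passed unchanged to all its copies. Changes therefore propagate according to the expanded form (9). If $x$ is the largest change of an estimator input, then $x\le|\underline y|+|\underline G|+2\delta ax$. The claim follows from $\delta a\le\eta\omega$.

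(b) We construct an ideal execution with the same input token and randomness. It maintains the following invariant: given $G$ and its past releases, its unused copies are independent tokens for the values of the program. Splitting preserves the invariant. So does a release, because its noise is independent of the copies that remain. In particular, the ideal releases have exactly the law prescribed by the program.

At gate $j$, with program argument $z_j$, run the estimator on the ideal input. Its output is conditionally independent of the remaining copies. Replace this output by an exact token for the result of the gate, drawn from an optimal coupling with fresh randomness. Such couplings can be chosen measurably (Villani, 2009, Corollary 5.22). The invariant is preserved, and the replacement has $L^2$ size at most $e_j\|w(z_j)\|_2$.

By (6) and (9), the number $x=\max_j\|w(z_j)\|_2$ satisfies $x\le w(y)+\delta(3\sqrt d+2ax)$. Hence $x\le2w(y)$.

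Let $\varepsilon_j$ be the difference between the real and ideal tokens of gate $j$. As in (a), these differences propagate through the expanded forms. Therefore
$$\|\varepsilon_j\|_2\le2e_jw(y)+2\delta a\max_i\|\varepsilon_i\|_2,$$
where $i$ ranges over the gates occurring in (9). This maximum is then at most $4e\,w(y)$, which proves the claim. ∎

**Proposition 10.** *For every $u\in(0,1]$ there is an estimator of scale $u$ with parameters $(\eta^{p^2+1},\omega,\omega^p)$. It makes at most $\omega^{-1}$ queries, of total duration at most $\omega^{-9}$.*

*Proof.* For $-p\le q\le p^2$, we construct estimators of *order* $q$, at all scales, with parameters
$$c^{(q)}=\eta^{1+\max(q,0)},\qquad s^{(q)}=\omega\,\eta^{3p(p^2-q)},\qquad e^{(q)}=\eta^{p^2q}.$$
The statement is the case $q=p^2$. If $q\le0$ or $u\le u_*$, the basic estimator suffices.

Otherwise write $s=s^{(q)}$, and set $h=2/s$ and $\Theta=h\eta^{-p^2-4}\le\omega^{-5}$. Draw $G\sim\mathbf N$ and take the descent program, with estimators of order $q-p$ for all its gates. Append the following instructions:

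- a duplicate of each gate of $R$, with an estimator of order $q-1$;
- a duplicate of $F_{u_M}(Y_M)$, with the basic estimator of output level $s/4$;
- a release of $-G/h+F_{u_M}(Y_M)+R$, formed from these duplicates, of width $\sqrt3\,s/2$.

The last release is the output.

*Admissibility.* There are at most $\eta^{-4}$ instructions, so splitting multiplies levels by at most $\eta^{-2}$. In an argument of block $l$, the gates contribute a level of at most
$$\eta^{-5}\Theta\sqrt{u_l}\,s^{(q-p)}=2\eta^{2p^2-9}\sqrt{u_l}.$$
The input token is used at most $C$ times, and only in arguments of block $0$, where it contributes at most $C\eta^{q+1}\sqrt u$. The sum is at most $\frac12\eta^q\sqrt{u_l}$. This is admissible for every estimator of lower order, and for the release of width $\eta\sqrt{u_l}$. Finally, $R$ has weight at most $\eta^{p^2+1}$, so the last argument has level at most $s/2$.

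*Accuracy.* By (16), the last argument equals $F_u(y)-G_M/h$ in the program. By Lemma 8, the law of the last release is then within $\eta\omega^pw(y)$ of $\mathbf N(F_u(y),s^2I)$. Apply Lemma 9(b) with $e=e^{(q-p)}=e^{(q)}/\omega$. The total error, divided by $w(y)$, is at most
$$\eta\omega^p+\big(2\sqrt{u_*}+8\eta e^{(q)}\big)+\eta^{p^2+1}\big(2e^{(q-1)}+8\eta e^{(q)}\big)\le e^{(q)}.$$
By Lemma 9(a), the Lipschitz constant is at most $(1+\omega)(\delta+2\delta\eta^{p^2+1})\le2\delta$.

*Cost.* Each order multiplies the number of queries by at most $\eta^{-4}$, so there are at most $\eta^{-4p^2}\le\omega^{-1}$ of them. Each has duration at most $32(s^{(-p)})^{-2}=32\omega^{-8}\eta^{-6p^2}$. The total is at most $32\omega^{-8}\eta^{-10p^2}\le\omega^{-9}$. ∎

## 6 Main results

### 6.1 Study of C-FALD

Take an integer $p\ge\max(100,176/\alpha)$. Let $\eta$ be the largest number in $(0,\eta_p]$ for which $\omega\le(\epsilon/\kappa)^{8/p}$. Define the kinetic step $h$, the friction $\chi$, the smoothness $\delta$ and the rate $\varrho$ by
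$$h=\frac{\omega^5}\kappa,\qquad\chi=\omega^{10}h^2,\qquad\delta=\frac{\chi^2}{2h^2},\qquad\varrho=\frac\chi{2\kappa}=\frac{\omega^{20}}{2\kappa^3}=\frac{\omega^{-10}\delta}\kappa.\tag{17}$$
Let $V(x)=U\big(\sqrt{\delta/(bL)}\,x\big)$. This potential is $\delta$-smooth and $(\delta/\kappa)$-strongly convex.

From the messages (1), the server obtains
$$\gamma_k^{-1}\sum_i(X_k-\tilde X^i_k)=\nabla U(X_k)+\sqrt{2b/\gamma_k}\,Z.$$
A query of duration $t$ for $V$ is thus one round with $\gamma_k=\delta t/L$, that is, with $m\gamma_k=t\delta/\kappa$.

**The transition.** The state $(y,v)$ is held exactly, and $v$ plays the role of the input $G$. Let $u=1-h^2$. The program has four stages.

1. Approximate $Y=y+h\Phi_hZ$ by (11) and the iteration in Step 4 of Lemma 7. The result is $y+hZ$ plus a gate sum of weight at most $Ch^2$.

2. Run the descent program from scale $u$, on the inputs $(Y,v)$, with parameters $h$ and $\Theta=1$. Set $v_1=G_M$.

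3. Approximate, at time $h$, the Hamiltonian flow
$$x_t=Y+tv_1-\int_0^t(t-t')F_u(x_{t'})\,\mathrm dt'.$$
To do so, interpolate $F_u(x_t)$ at the nodes $r_j$ and use the same iteration. The new position is $Y+hv_1$ plus a gate sum of weight at most $Ch^2$. As in (15), the new velocity is $v_1-hF_u(Y)$ plus a gate sum of weight at most $Ch^2/\eta$.

4. Release the position with width $h$. Release $(1-\chi)$ times the velocity with width $\sqrt{2\chi-\chi^2}$.

By (16), the term $hF_u(Y)$ cancels between stages 2 and 3. The program is tame, has at most $\eta^{-4}$ instructions, and returns
$$\begin{aligned}y'&=y+hv+S_1+h(Z+Z'),\\ v'&=(1-\chi)\big(v-hF_{u_M}(Y_M)+S_2\big)+\sqrt{2\chi-\chi^2}\,Z'',\end{aligned}\tag{18}$$
where $S_1,S_2$ are gate sums of weight at most $\eta^{-4}h^2$.

The displayed term $F_{u_M}(Y_M)$ is computed by a duplicate gate that is used only once. It receives the basic estimator of output level $(1-\eta)\sqrt{2\chi}/h$; this is the main round. All other gates receive the estimators of Proposition 10.

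Define the norm $\mathcal N(y,v)^2=|y+hv/\chi|^2+|hv/\chi|^2$. Norms of this type are standard for kinetic diffusions (Dalalyan and Riou-Durand, 2020).

**Lemma 11.** *The execution of (18) is admissible and has the following properties.*

*(a) It uses at most $\eta^{-4}\omega^{-1}$ rounds, and their step sizes satisfy $m\sum_k\gamma_k\le(1+4\eta)\varrho$.*

*(b) It maps $\pi_1\otimes\mathbf N$ to a law within $\mathbf W_2$ distance $C\omega^p\sqrt d$ of $\pi_1\otimes\mathbf N$.*

*(c) For fixed randomness, it contracts $\mathcal N$ by the factor $e^{-(1-\eta)\varrho}$.*

*Proof.* In stages 1–3, an argument at scale $u'$ has level at most $\eta^{-6}\omega\sqrt{u'}\le\eta^{p^2+1}\sqrt{u'}$. The sums $S_1,S_2$ have level at most $\eta^{-6}h^2\omega\le\eta^2\sqrt\chi\le h$. The argument of the velocity release therefore has level at most
$$(1-\eta)\sqrt{2\chi}+\eta^2\sqrt\chi\le\sqrt{2\chi-\chi^2}.$$
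This proves admissibility.

(a) The number of rounds follows from Proposition 10. The main query has duration $(1-\eta)^{-2}h^2/\chi=(1-\eta)^{-2}\omega^{-10}$. The others have total duration at most $\eta^{-4}\omega^{-9}\le\eta\omega^{-10}$. Multiply by $\delta/\kappa$ and use (17).

(b) The exact laws before stage 1 and after each of the four stages are
$$\pi_1\otimes\mathbf N,\quad\pi_u\otimes\mathbf N,\quad\pi_u\otimes\mathbf N,\quad\pi_u\otimes\mathbf N,\quad\pi_1\otimes\mathbf N,$$
where the state after stage 2 is $(Y,v_1)$. Under these laws $\|w\|_2\le3\sqrt d$, because $\int|\nabla V|^2\,\mathrm d\pi_0\le\delta d$.

Each stage of the program maps its exact input law to within $C\omega^p\sqrt d$ of the next one. This follows from Lemma 6 for stage 1, from Lemma 8 conditionally on $Y$ for stage 2, and from Lemma 5(b) with $\nu=\pi_u$ and $\mathsf K=I$ for stage 3. Stage 4 is exact. Each stage is $2$-Lipschitz for fixed Gaussians, so the program satisfies (b).

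All estimators have error parameter at most $\omega^p$, and the weights in (18) are at most one. By Lemma 9(b), the execution adds an error of at most $C\omega^p\sqrt d$.

(c) Change the state by $(\underline y,\underline v)$. Put $g=h\underline v/\chi$ and $z=\underline y+g$, and write $\mathcal N^2=|z|^2+|g|^2$. Note that $|\underline v|\le h\mathcal N$.

By Lemma 9(a), every estimator output changes by at most $C\delta\mathcal N$. Hence $S_1$ and $S_2$ change by at most $C\eta^{-4}h^2\delta\mathcal N$. By (9), the point of the main query changes by $\underline x=\underline y+O((h+a\delta)\mathcal N)$, and $a\delta\le h$ by (17). The answer to this query changes by $\delta H\underline x$, for a symmetric matrix $H$ with spectrum in $[1/\kappa,1]$. To see this, average the Hessian of a mollification of $V$ along the segment and pass to the limit.

Since $h^2\delta/\chi=\chi/2$, equation (18) gives
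$$z'=z-\tfrac\chi2H(z-g)+E_1,\qquad g'=g-\chi g-\tfrac\chi2H(z-g)+E_2,$$
with $|E_1|+|E_2|\le C\eta^{-4}h\chi\mathcal N$. By symmetry of $H$, we have $\langle z+g,H(z-g)\rangle=\langle z,Hz\rangle-\langle g,Hg\rangle$. Therefore
$$|z'|^2+|g'|^2\le\mathcal N^2-\frac\chi\kappa|z|^2-\chi|g|^2+C\eta^{-4}h\chi\mathcal N^2\le\Big(1-(1-\eta)\frac\chi\kappa\Big)\mathcal N^2.$$
The last step uses $C\eta^{-4}h\le\eta/\kappa$. ∎

**Proof of Theorem 1.** We work in the coordinates of $V$, where the target is $\pi_0$. Let $W_0$ be the initial Wasserstein distance in these coordinates. The protocol is as follows.

- Add a draw from $\mathbf N$ to the starting point to obtain $y$, and draw $v\sim\mathbf N$.
- Perform $n=\lfloor mT/((1+4\eta)\varrho)\rfloor-1$ transitions.
- Execute a descent program from scale 1 at the last position, with parameters $h=\Theta=1$, a fresh $G$, and the estimators of Proposition 10. Output the release of $Y_M$ of width $\sqrt{u_M}$.

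The last execution is admissible and satisfies the bounds of Lemma 11(a), by the same calculation. The total time is therefore at most $T$. Since $mT\le\log(1/\epsilon)\le C\log(1/\eta)$, the number of rounds is at most
$$mT\varrho^{-1}\eta^{-4}\omega^{-1}\le\kappa^3\omega^{-22}\le C_\alpha\kappa^3(\kappa/\epsilon)^\alpha.$$

Consider the Wasserstein distance to $\pi_1\otimes\mathbf N$ for the norm $\mathcal N$. Initially it is at most $W_0$, as we can use the same added noise and the same velocity in the coupling. By Lemma 11(b,c), after $n$ transitions it is at most
$$e^{-(1-\eta)\varrho n}W_0+\frac{Ch}{\chi\varrho}\,\omega^p\sqrt d\le1.1\,e^{-mT}W_0+C\kappa^4\omega^{p-35}\sqrt d.$$
Here we used $(1-\eta)\varrho n\ge mT-5\eta mT-2\varrho$, and the fact that $\eta mT$ is small. The distance between positions is at most $\sqrt2$ times the distance in $\mathcal N$.

The last execution is $(1+\omega)$-Lipschitz by Lemma 9(a). By Lemmas 8 and 9(b), it maps $\pi_1$ to within $Ca\omega^p\sqrt d$ of $\pi_{2u_M}$, which is within $\sqrt{2u_*d}$ of $\pi_0$. The output is thus within
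$$2e^{-mT}W_0+\kappa^4\omega^{p-36}\sqrt d$$
of $\pi_0$. Finally, $\kappa^4\omega^{p-36}\le\kappa^4\omega^{p/2}\le\epsilon$. Returning to the original coordinates multiplies distances by $\sqrt{\delta/(bL)}\le(bm)^{-1/2}$, which proves (4). The privacy statement is (2). ∎

### 6.2 Non-convex potentials

**Proof of Theorem 2.** We use the proximal sampler of Lee et al. (2021). From $X$, it draws $Y\sim\mathbf N(X,(2bL)^{-1}I)$, and then draws the next point from
$$\pi^Y\propto\exp\big(-U(x)-bL|x-Y|^2\big).$$
Under A3, its relative entropy after $k$ steps is at most $(1+1/(2\kappa))^{-2k}\,\mathsf I$ (Chen et al., 2022, Theorem 3). By Pinsker's inequality, $n=O(\kappa\log\mathsf D)$ steps give total variation at most $\epsilon/2$.

The law $\pi^y$ satisfies A1 with constants $(L,3L)$, and the server can add the gradient of the quadratic term itself. Moreover,
$$\mathbf W_2(\delta_y,\pi^y)\le\frac{r(y)}{\sqrt{bL}},\qquad r(y)=\sqrt d+\frac{|\nabla U(y)|}{\sqrt{bL}}.$$
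Apply Theorem 1 from the point $y$, with accuracy $\varepsilon\le e^{-1}$ and time $L^{-1}\log(1/\varepsilon)$. Its output is within $3\varepsilon r(y)/\sqrt{bL}$ of $\pi^y$.

To pass to total variation, note that for any law $\hat\nu$ and any $\nu\propto e^{-W}$,
$$\mathrm{TV}\big(\hat\nu*\mathbf N(0,\sigma^2I),\nu\big)\le\frac{\mathbf W_2(\hat\nu,\nu)}{2\sigma}+\frac\sigma2\|\nabla W\|_{L^2(\nu)}.$$
The first term compares the two convolutions, by Pinsker's inequality for Gaussians. The second follows from $\|\nu(\cdot-x)-\nu\|_{L^1}\le\int|\langle x,\nabla W\rangle|\,\mathrm d\nu$. For $\nu=\pi^y$ we have $\|\nabla W\|_{L^2(\nu)}^2\le3bLd$. Adding noise of variance $\sigma^2=\varepsilon/(bL)$ therefore implements the conditional draw with total variation error at most $3\sqrt\varepsilon\,r(y)$.

Couple the implemented and exact chains until their first disagreement. The errors then add up along the exact chain. Along that chain, Talagrand's inequality (Otto and Villani, 2000) gives $\mathbf W_2^2(\mathrm{Law}(X),\pi)\le2\mathsf I/(bm)$. Together with $\int|\nabla U|^2\,\mathrm d\pi\le bLd$, this yields
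$$\mathbb E\,r(Y)\le3\sqrt d+\sqrt{2\kappa\mathsf I}\le5\mathsf D.$$
The accumulated error is at most $15n\mathsf D\sqrt\varepsilon$. This is at most $\epsilon/2$ for $\varepsilon=c\,\mathsf D^{-8}$, with $c$ a small universal constant.

The total time is at most $nL^{-1}\log(1/\varepsilon)=O(m^{-1}\log^2\mathsf D)$, with a universal constant. Using Theorem 1 with exponent $\alpha/16$, the number of rounds is at most $C_\alpha\kappa\mathsf D^\alpha$. ∎

## 7 Lower bound on the privacy loss in a Gaussian case

We adapt the lower bound for private summation of Beimel et al. (2008) and Chan et al. (2012).

**Proof of Proposition 3.** Let $n=\lceil46\sqrt m/\Lambda\rceil\le47\sqrt m/\Lambda$. Draw independent fair bits $B_1,\dots,B_b$, and let $B=\sum_iB_i$. Client $i$ receives $n$ records equal to $B_i\Lambda$, and its other records are zero.

For $X\sim\pi$, the variable $\hat B=bmX_1/(n\Lambda)$ is Gaussian with mean $B$ and standard deviation at most $\sqrt b/46$. Computing $\hat B$ from the output of the protocol therefore gives
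$$\mathbb P\big(|\hat B-B|\le\sqrt b/23\big)\ge0.85.\tag{19}$$

The likelihood of a transcript factorizes over the clients. Given the transcript and the output, the bits are therefore independent, with some probabilities $p_i$. By group privacy (Bun and Steinke, 2016), changing $n$ records changes the law of the transcript by at most $n^2\rho$ in relative entropy. Pinsker's inequality then gives
$$\mathbb E|2p_i-1|\le t:=n\sqrt{\rho/2}.$$

If $2\sqrt b/23<1$, the interval in (19) contains at most one integer. The probability in (19) is then at most $\mathbb E\max(p_1,1-p_1)\le(1+t)/2$, so $t\ge0.7$.

Otherwise the interval contains at most $4\sqrt b/23$ integers. By Markov's inequality, the conditional variance $\sigma^2=\sum_ip_i(1-p_i)$ is at least $b/8$ with probability at least $1-2t$. By Fourier inversion, each value of $B$ has conditional probability at most
$$\frac1{2\pi}\int_{-\pi}^{\pi}e^{-2\sigma^2\sin^2(\theta/2)}\,\mathrm d\theta\le\frac1\sigma.$$
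The probability in (19) is thus at most $2t+4\sqrt8/23\le2t+1/2$, so $t\ge0.175$.

In both cases, $\rho=2t^2/n^2\ge10^{-5}\Lambda^2/m$. ∎
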